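# Which Losses Allow Direct Advantage Estimation?

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct Advantage Estimation (DAE) recovers the advantage function by fitting the return with a sum of policy-centered terms under the squared loss. A value function can be learned with any Bregman loss, including the cross-entropy used by many modern critics. We determine how much of this freedom DAE has, for exact minimizers of the population objective in finite episodic environments. We ask only that an action with no effect on the outcome distribution receive no credit. Among convex losses whose minimizers are unique and span the prediction space, this holds precisely when, in suitable affine coordinates, each coordinate carries a squared or a Poisson loss. The first gives DAE, and the second gives the ratios of hindsight credit assignment. We then find the exact worst case of cross-entropy. For returns in $[0,1]$, it can prefer a first action that is worse by almost $\ln 2$ when the horizon and the number of bins are large, and never by more. Finally, every such convex loss with scalar predictions confined to $[0,1]$ misestimates the value by more than $0.0857$ in some environment, while the constrained squared loss never errs by more than $0.0920$.

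## 1 Introduction

A reinforcement learning agent has to work out which of its actions were responsible for an outcome. Pan et al. (2022) proposed to do this with a single regression, in which the return is fitted by an initial value plus one term per action, each with mean zero under the policy. They proved that the least-squares solution is the advantage function. The method, Direct Advantage Estimation (DAE), needs no transition model and no values for intermediate states.

The squared loss is no longer the only common choice for critics. Categorical outputs trained with cross-entropy often perform and scale better (Bellemare et al., 2017; Farebrother et al., 2024; Zhou et al., 2026). For value regression the substitution is safe, since the minimizer still has the correct mean. One might expect the same of DAE.

```
                       1/2 ┌── win
           u ┌── nature ───┤              1/2 ┌── win
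   agent ────┤         1/2 └───── agent ──────┤
             │                            1/2 └── lose
           d └── nature ────── win with probability 0.7
```
*Figure 1: Under the uniform policy, `u` wins with probability 0.75 and `d` with probability 0.7. DAE with cross-entropy prefers `d`.*

Figure 1 shows that this expectation fails. Let $m$ be the predicted winning probability after `u`. The second decision moves the prediction to $m\pm\hat A$. The squared loss chooses $m=3/4$ and $\hat A=1/2$, so one trajectory ends with the prediction $5/4$. Cross-entropy must keep its predictions in $[0,1]$. It chooses $\hat A=1-m$ and minimizes $-\frac12\ln m-\frac14\ln(2-2m)$, which gives $m=2/3$. The worse action now looks better, even with unlimited data.

This raises two questions: which losses can replace the squared loss, and how wrong can the others be? Our contributions are as follows.

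- We classify the nondegenerate convex losses, in any dimension and with no smoothness assumption, that give no credit to irrelevant actions. They are built from squared and Poisson losses (Theorem 1).
- We give the sharp error of cross-entropy DAE at the initial state for every horizon, in the worst case over the number of bins (Theorem 2).
- We prove a lower bound for all nondegenerate convex losses with predictions in $[0,1]$, and an upper bound within $8\%$ of it (Theorem 3).

## 2 Background

**Environments.** We unroll a finite episodic MDP and a policy $\pi$ into a finite rooted tree $T$. As in Pan and Schölkopf (2024), each internal node belongs either to the *agent* or to *nature*. A node $h$ moves to its child $h'$ with probability $p(h'|h)>0$, given by the policy or by the transition kernel. Each leaf carries an outcome $y\in\mathcal Y$, such as the return or its bin.

Conversely, every such tree is an MDP with a policy, once one-child nodes are inserted so that the two types alternate. The states of this MDP are histories. Our counterexamples therefore apply to estimates of the usual form $\hat A(s,a)$.

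**Direct Advantage Estimation.** A *fit* assigns a vector $m_h\in\mathbb R^d$ to every node, subject to

$$m_{h'}=m_h\ \text{ at nature nodes},\qquad \sum_{h'}p(h'|h)\,m_{h'}=m_h\ \text{ at agent nodes}.$$

Put $\hat V=m_{\rm root}$ and $\hat A(h,a)=m_{ha}-m_h$, where $ha$ is the child reached by action $a$. The constraints say that $\hat A$ is $\pi$-centered and that $m_{\rm leaf}=\hat V+\sum_t\hat A_t$, with discount factors absorbed into $\hat A$. A fit is *optimal* if it minimizes

$$\mathbb E\big[\ell_y(m_{\rm leaf})\big].\tag{1}$$

When $y$ is the return and $\ell_y(m)=\frac12(m-y)^2$, this is the objective of Pan et al. (2022) on complete episodes.

**Losses.** Constraints on the prediction are encoded by the value $+\infty$.

**Definition 1.** A *loss* is a family of lower semicontinuous convex functions $\ell_y:\mathbb R^d\to\mathbb R\cup\{+\infty\}$, all finite at some common point, such that each $\ell_y$ has a unique minimizer $u_y$ and the points $u_y$ affinely span $\mathbb R^d$.

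The spanning condition excludes redundant output coordinates. The squared, absolute, Huber and quantile losses satisfy the definition. So does cross-entropy over $K$ outcomes, with $d=K-1$. We write $\mu_h=\mathbb E[u_y|h]$ and $\mu_T=\mu_{\rm root}$.

## 3 Revisiting the DAE objective

If nature never moves, the choice of loss is irrelevant, because the fit $m_h=\mu_h$ minimizes the loss at every leaf. If the agent never moves, (1) is ordinary regression. The difficulty lies in the interaction of the two.

Let $W_h(m)$ be the minimum of (1) on the subtree below $h$, subject to $m_h=m$, and write $W_T=W_{\rm root}$. With the convex conjugate $W^*(\xi)=\sup_m[\xi\cdot m-W(m)]$, the definition of a fit gives

$$W_h=\sum_{h'}p(h'|h)\,W_{h'}\ \text{ at nature nodes},\qquad W_h^*=\sum_{h'}p(h'|h)\,W_{h'}^*\ \text{ at agent nodes}.\tag{2}$$

Nature averages losses, whereas the agent averages their conjugates. A loss suitable for DAE has to behave well under both operations.

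The same duality appears in the optimality conditions. A *multiplier* is an assignment $h\mapsto\xi_h\in\mathbb R^d$ with $\xi_{\rm root}=0$ that stays constant at agent nodes and has mean-zero increments at nature nodes.

**Proposition 1.** Suppose that each $\ell_y$ is a function $\varphi_y$ restricted to a polyhedron $P$. Let $m$ be an optimal fit, with $\varphi_y$ differentiable at the value of each leaf with outcome $y$. Then there is a multiplier $\xi$ such that, at every leaf, $\xi-\nabla\varphi_y(m)$ lies in the normal cone of $P$ at $m$.

All proofs are collected in Appendix A.

What should we require of a loss? Asking it to return $A^\pi$ might exclude other sensible notions of credit, such as effects on a quantile. We impose only a condition that any notion of causal effect should meet.

**Definition 2.** A loss is *neutral* if the following holds for every tree whose root is an agent node. If all actions at the root induce the same distribution of $y$, then every optimal fit has $\hat A({\rm root},\cdot)=0$.

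## 4 The two neutral losses

Our main result is that this condition determines the loss.

**Theorem 1.** A loss is neutral if and only if, after an invertible affine change of coordinates, there are $k\in\{0,\dots,d\}$ and constants $c_y$ such that $u_{y,i}\ge0$ for $i>k$ and

$$\ell_y(m)=c_y+\sum_{i\le k}\tfrac12(m_i-u_{y,i})^2+\sum_{i>k}\big(m_i-u_{y,i}\ln m_i\big).\tag{3}$$

Here $0\ln0=0$, and the loss is $+\infty$ if $m_i<0$ for some $i>k$. For these losses, every optimal fit has $\hat V=\mu_T$, and at every agent node

$$m_{ha,i}=m_{h,i}+\mu_{ha,i}-\mu_{h,i}\quad(i\le k),\qquad m_{ha,i}=m_{h,i}\,\frac{\mu_{ha,i}}{\mu_{h,i}}\quad(i>k,\ \mu_{h,i}>0).\tag{4}$$

Both cases correspond to known forms of credit assignment.

1. *Additive credit.* If $u_{y,i}$ is the discounted return, the increment in (4) is $\gamma^tA^\pi(s_t,a_t)$. This is DAE.
2. *Multiplicative credit.* If $u_{y,i}$ is the indicator of an event $E$, the factor in (4) is $\Pr(E|h,a)/\Pr(E|h)=\Pr(a|h,E)/\pi(a|h)$. This is the ratio on which hindsight credit assignment is based (Harutyunyan et al., 2019).

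No loss of the form (3) is globally Lipschitz. The Huber loss is therefore not neutral, even when its threshold exceeds the entire range of the returns. Bounded outputs are also excluded, and this conclusion does not need convexity.

**Corollary 1.** Let $(\ell_y)$ satisfy Definition 1 except possibly for convexity. If each $\ell_y$ is $+\infty$ outside a bounded set, then it is not neutral.

Every loss becomes neutral if the fit may also have centered increments at nature nodes, since each leaf can then be fitted exactly. This is the additional term of Pan and Schölkopf (2024), and centering it requires a transition model. Theorem 1 describes what is possible with objective (1), which uses no such model.

## 5 The price of bounded predictions

A failure of neutrality could still be numerically small. We now measure it. Returns lie in $[0,1]$ throughout this section, and $V$ denotes the true expected return.

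### 5.1 Cross-entropy

Let $\mathcal Y=\{1,\dots,K\}$, let bin $i$ have return $G(i)\in[0,1]$, and let $\ell_y(m)=-\ln m_y$ on the probability simplex. The predicted return at node $h$ is $x_h=\sum_iG(i)\,m_{h,i}$. For $n\ge1$, define

$$U_n(x)=x+nx\,(1-x^{1/n}).$$

**Theorem 2.** If every path contains at most $n$ agent nodes, then every optimal fit satisfies

$$1-U_n(1-x_{\rm root})\ \le\ V\ \le\ U_n(x_{\rm root}).$$

Both bounds are sharp for evenly spaced bins $G(i)=\frac{i-1}{K-1}$. For each $n$, each $x\in(0,1)$ and either bound, there are trees on which, as $K\to\infty$, every optimal fit has $x_{\rm root}\to x$ while $V$ tends to the value of that bound at $x$.

Maximizing $U_n(x)-x$ shows that the worst value error is $\big(\frac n{n+1}\big)^{n+1}$. This equals $1/4$ for a single decision and tends to $1/e$.

The proof bounds $V$ by the expected *maximum* of the predicted return along the trajectory, and then applies a prophet inequality. The extremal environment is a search problem in which the agent accepts or declines a series of improving offers. There, cross-entropy predicts exactly the distribution of the first offer and ignores all later ones.

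**Corollary 2.** Suppose that the root is an agent node followed by at most $n$ further agent nodes on each path. If an optimal cross-entropy fit predicts at least as high a return for action $a$ as for action $b$, then

$$Q^\pi({\rm root},b)-Q^\pi({\rm root},a)\ \le\ n\,(1-2^{-1/n})\ <\ \ln2 .$$

For each $n$, the first bound is approached as $K\to\infty$ by trees on which every optimal fit strictly prefers $a$.

With long horizons and many bins, an action worth about $0.153$ can thus be preferred to one worth about $0.847$.

### 5.2 All losses on the unit interval

Figure 1 suggests that the bound on the output causes an error whatever the shape of the loss. The next result confirms this.

**Theorem 3.**

(a) Let $d=1$, let the outcome be a return in $\{0,1\}$, and let $\ell$ be any loss that is $+\infty$ outside $[0,1]$. For every $\varepsilon>0$, there is a tree with at most three leaves on which every optimal fit has

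$$|\hat V-V|\ \ge\ \tfrac32-\sqrt2-\varepsilon .$$

(b) Let $R\ge0$, and let $\ell$ be the squared loss restricted to $[-R,1+R]$. On every tree with returns in $[0,1]$, every optimal fit has

$$|\hat V-V|\ \le\ \frac{e^{-4R}}{4e}.$$

The best worst-case error over losses on $[0,1]$ therefore lies between $0.0857$ and $0.0920$. Part (b) also offers a remedy: under the squared loss, the error decays exponentially as the output range is widened, whatever the horizon.

In practice, Pan et al. (2022) sum their objective over all suffixes of a trajectory, with a separate $\hat V$ at the start of each. In the undiscounted case, our examples survive this change. Prefix the tree with $L$ one-child nodes, so that $L$ of the summands are copies of (1). The other summands do not depend on $L$, are bounded below, and are finite at an optimal fit with $\hat V(h)=m_h$. Minimizers of the sum therefore solve (1) up to $O(1/L)$. By compactness of the sublevel sets, they approach the optimal fits of (1).

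## 6 Related work

The closest results are the DAE theorems of Pan et al. (2022) and their extensions to off-policy data and partial observability (Pan and Schölkopf, 2024, 2026). All are stated for the squared loss, and the sufficiency of that loss in Theorem 1 is their result. We know of no earlier converse, nor of error bounds for DAE under other losses. Problem (1) is formally a hedging problem in an incomplete market (Schweizer, 2001), and Proposition 1 is standard convex duality. Neutrality is motivated by the null paradox of Robins and Wasserman (1997).

For ordinary regression, the losses that elicit a mean are the Bregman losses (Savage, 1971; Banerjee et al., 2005). Step 2 of our proof is a version of the argument of Osband (1985) for such results. Step 3 shows that agent nodes force the inverse Hessian to be affine. Letac (1989) classified exponential families with affine variance function as Gaussian–Poisson products, and Step 4 is the corresponding algebra, which we include because no exponential family is given here. Csiszár (1991) singled out the same two divergences using different axioms, for linear inverse problems.

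The prophet inequality used for Theorem 2 is due to Hill and Kertz (1983). Our contribution there is the reduction to it and the matching environment. Theorem 3(b) uses the method of separately concave majorants (Burkholder, 1984; Aumann and Hart, 1986).

## 7 Conclusions and future directions

Among the losses of Definition 1, DAE has exactly one neutral alternative in each coordinate, the Poisson loss. Cross-entropy can reverse large action gaps, and no loss on the unit interval avoids a constant error. These failures require randomness in both the policy and the transitions, so deterministic benchmarks would not reveal them.

Several questions remain. (1) We have not determined the exact minimax constant in Theorem 3, or proved a quantitative lower bound for $R>0$. (2) We do not know the best loss on the simplex for $K>2$. (3) Our results concern exact population minimizers, and function approximation or finite samples could change the size of the errors.

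## A Proofs

We use four standard facts about a proper lower semicontinuous convex function $W$ (Rockafellar, 1970).

- **(F1)** $\xi\in\partial W(m)$ if and only if $m\in\partial W^*(\xi)$.
- **(F2)** If $W$ has a unique minimizer $u$, its sublevel sets are compact. Moreover, $\partial W^*(\xi)$ is nonempty for small $\xi$ and converges to $u$ as $\xi\to0$.
- **(F3)** On an open set where $W$ is finite, it is locally Lipschitz and differentiable almost everywhere. If it has a continuous selection of subgradients there, that selection is its gradient.
- **(F4)** The value of $W$ at a boundary point of its domain is its limit along any segment from an interior point.

A fit is determined by its leaves, since $m_h=\mathbb E[m_{\rm leaf}|h]$. By (F2), objective (1) has compact sublevel sets. Hence optimal fits exist, and each $W_h$ is proper, lower semicontinuous and convex. At an agent node, (2) and (F1) give

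$$\xi\in\partial W_{h'}(m_{h'})\text{ for all children }h'\quad\Longrightarrow\quad \xi\in\partial W_h\Big(\sum_{h'}p(h'|h)\,m_{h'}\Big).\tag{5}$$

### A.1 Proof of Proposition 1

For any fit and multiplier, $\xi_h\cdot m_h$ is a martingale, because only one factor changes at each node. Fits and multipliers are thus orthogonal under the inner product $\mathbb E[\xi_{\rm leaf}\cdot m_{\rm leaf}]$.

Every function on the leaves is the sum of a fit and a multiplier: take its martingale of conditional expectations and split the increments by node type. So the multipliers form the whole orthogonal complement of the fits. The claim is now the Karush–Kuhn–Tucker condition, which is necessary because all constraints are linear. ∎

### A.2 Proof of Theorem 1

Affine changes of coordinates preserve fits and neutrality.

**Sufficiency.** The coordinates in (3) decouple, so consider one of them. We show by induction that, up to a constant, $W_h(m)$ is $\frac12(m-\mu_h)^2$ in the squared case and $m-\mu_h\ln m$ in the Poisson case. Leaves and nature nodes are immediate.

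At an agent node in the squared case, the unique optimum has $m_{h'}-\mu_{h'}=m-\mu_h$ for every child. In the Poisson case, the linear terms sum to $m$. If $m,\mu_h>0$, Gibbs' inequality shows that $\sum_{h'}p(h'|h)\mu_{h'}\ln m_{h'}$ is uniquely maximized by $m_{h'}=m\mu_{h'}/\mu_h$. If $\mu_h=0$, every feasible choice costs $m$. If $m=0$, all $m_{h'}$ must be zero. Each case gives the claimed form.

This proves (4) and $\hat V=\mu_T$. Neutrality follows, since equal outcome distributions have equal means. In a Poisson coordinate with $\mu_T=0$, the whole fit is zero.

**Necessity.** Let $\ell$ be neutral, and let $C$ be the interior of the convex hull of the $u_y$. Every point of $C$ equals $\mu_T$ for some tree $T$.

*Step 1: $W_T$ is minimized only at $\mu_T$, and is finite on $C$.*

Let $T'$ be a single agent node whose children are leaves, with the same outcome distribution as $T$. Its only optimal fit places $u_y$ at the leaves and $\mu_T$ at the root. Join $T$ and $T'$ under a new agent root. The value at the new root is free, so the two subtrees are optimized independently. Neutrality forces every minimizer of $W_T$ to equal $\mu_T$.

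For $m\in C$, write $m=\varepsilon\mu_T+(1-\varepsilon)\mu_{T''}$ for a small $\varepsilon>0$ and some tree $T''$. Joining $T$ and $T''$ under a nature root shows that $m$ minimizes the proper function $\varepsilon W_T+(1-\varepsilon)W_{T''}$. Hence $W_T(m)<\infty$.

*Step 2: all gradients share one matrix.*

Choose outcomes, labeled $0,\dots,d$, with affinely independent $u_0,\dots,u_d$. Let $\Delta\subseteq C$ be the interior of their simplex. Let $\Delta'\subseteq\Delta$ be the full-measure set on which $\ell_0,\dots,\ell_d$ are all differentiable.

Fix $m\in\Delta'$, with barycentric coordinates $q$. Step 1, applied to a nature node with probabilities $q$, gives $\sum_jq_j\nabla\ell_j(m)=0$. The affine map sending each $u_j$ to $\nabla\ell_j(m)$ thus vanishes at $m$. So there is a matrix $H(m)$ with $\nabla\ell_j(m)=H(m)(m-u_j)$ for all $j$.

For any tree $T$, write $m=\varepsilon\mu_T+(1-\varepsilon)\sum_jq'_ju_j$, with $\varepsilon>0$ small and $q'$ a positive probability vector. Step 1 gives

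$$0\in\varepsilon\,\partial W_T(m)+(1-\varepsilon)\sum_jq_j'\nabla\ell_j(m),$$

that is, $H(m)(m-\mu_T)\in\partial W_T(m)$.

Now write $\mu_T=\sum_jb_ju_j$ with real coefficients summing to one. The function $W_T-\sum_jb_j\ell_j$ is locally Lipschitz on $\Delta$ with zero gradient almost everywhere, so it is constant. Consequently $W_T$ is differentiable at *every* $m\in\Delta'$, and

$$\nabla W_T(m)=H(m)(m-\mu_T).\tag{6}$$

*Step 3: the inverse of $H$ is locally affine.*

Fix $m^\circ\in\Delta'$ and an open ball $B$ around it with closure in $\Delta$. For small $\xi$, choose $m^j(\xi)\in\partial\ell_j^*(\xi)$. By (F2), these $d+1$ points span a simplex whose interior contains $B$. Let $F_\xi$ be the affine map with $F_\xi(m^j(\xi))=u_j$.

For $m\in B\cap\Delta'$, write $m=\sum_jq_jm^j(\xi)$, and let $T$ be an agent node that selects outcome $j$ with probability $q_j$. Then $\mu_T=F_\xi(m)$, and (5) gives $\xi\in\partial W_T(m)$. By (6),

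$$\xi=H(m)\big(m-F_\xi(m)\big).$$

Take $\xi=\varepsilon e_1,\dots,\varepsilon e_d$ for a fixed small $\varepsilon>0$. We obtain $H(m)\Gamma(m)=I$, where $\Gamma(m)$ has columns $(m-F_{\varepsilon e_i}(m))/\varepsilon$ and is affine in $m$.

Shrink $B$ so that $\Gamma$ is invertible on it, and put $H=\Gamma^{-1}$ on all of $B$. The right side of (6) is smooth and is the gradient of the locally Lipschitz function $W_T$ almost everywhere. Hence every $W_T$ is smooth on $B$, and (6) holds throughout $B$.

*Step 4: a normal form.*

For $m\in B$, take a tree with $\mu_T=m$. By (6), $H(m)$ is the Hessian of $W_T$ at $m$. Being invertible, it is symmetric positive definite.

Under a substitution $m=m^\circ+Lm'$, the matrix $\Gamma$ becomes $L^{-1}\Gamma L^{-\top}$. We may therefore assume that $m^\circ=0$ and $\Gamma(m)=I+S(m)$, where $S(m)$ is symmetric and linear in $m$. We keep the name $B$ for the image of the ball.

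Since $\nabla(\ell_j-\ell_0)=H(m)(u_0-u_j)$ and the vectors $u_0-u_j$ span $\mathbb R^d$, the field $H(m)w$ is a gradient for every fixed $w$. Its Jacobian is therefore symmetric. The derivative of $H$ in direction $x$ is $-HS(x)H$, so this symmetry reads $S(x)Hv=S(v)Hx$ for all $x,v$. Replacing $x,v$ by $\Gamma x,\Gamma v$ gives

$$S\big(x+S(m)x\big)\,v=S\big(v+S(m)v\big)\,x\qquad(m\in B).$$

The constant term gives $S(x)v=S(v)x$. Using this identity, the term linear in $m$ becomes $S(v)S(x)m=S(x)S(v)m$. The symmetric matrices $S(x)$ thus commute, and an orthogonal change of coordinates makes them all diagonal. For $i\ne j$, the vector $S(e_i)e_j=S(e_j)e_i$ is then a multiple of both $e_j$ and $e_i$, so it is zero. Hence $\Gamma(m)=\operatorname{diag}(1+\beta_im_i)$ for some reals $\beta_i$.

Where $\beta_i\neq0$, use $(1+\beta_im_i)/\beta_i^2$ as the new coordinate. After reordering,

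$$\Gamma(m)=\operatorname{diag}(1,\dots,1,m_{k+1},\dots,m_d),\qquad B\subseteq D:=\mathbb R^k\times(0,\infty)^{d-k}.$$

Applying (6) to a single leaf gives $\partial_i^2\ell_y=u_{y,i}/m_i^2$ on $B$ for $i>k$. Convexity implies $u_{y,i}\ge0$, and so $C\subseteq D$.

*Step 5: from $B$ to the whole space.*

Let $D^*=\mathbb R^k\times(-\infty,1)^{d-k}$. For $m\in D$ and $\xi\in D^*$, define

$$g_\mu(m)_i=\begin{cases}m_i-\mu_i,&i\le k,\\1-\mu_i/m_i,&i>k,\end{cases}\qquad f_\mu(\xi)_i=\begin{cases}\mu_i+\xi_i,&i\le k,\\ \mu_i/(1-\xi_i),&i>k.\end{cases}$$

Both maps are affine in $\mu$. For $\mu\in C$, they are mutually inverse homeomorphisms between $D$ and $D^*$.

Let $O$ be the largest open subset of $D$ on which every $W_T$ is finite with gradient $g_{\mu_T}$. It contains $B$. Let $O^*$ be the largest open subset of $D^*$ on which every $W_T^*$ is finite with gradient $f_{\mu_T}$. We claim that

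$$g_\mu(O)\subseteq O^*\quad\text{and}\quad f_\mu(O^*)\subseteq O\qquad\text{for all }\mu\in C.\tag{7}$$

Fix $\xi^\circ$ in the open set $g_\mu(O)$, a tree $T_0$ with mean $\mu$, and an arbitrary tree $T$. Let $T_\varepsilon$ have an agent root that leads to $T$ with probability $\varepsilon$ and to $T_0$ otherwise. Its mean $\mu_\varepsilon=(1-\varepsilon)\mu+\varepsilon\mu_T$ lies in $C$.

For small $\varepsilon\geq0$ and $\xi$ near $\xi^\circ$, the point $f_{\mu_\varepsilon}(\xi)$ lies in $O$, and $W_{T_\varepsilon}$ has gradient $\xi$ there. By (F1) and (F3), $W^*_{T_\varepsilon}$ is finite near $\xi^\circ$ with gradient $f_{\mu_\varepsilon}$. By (2),

$$\varepsilon W_T^*=W^*_{T_\varepsilon}-(1-\varepsilon)W^*_{T_0}$$

near $\xi^\circ$. Since $f_\mu$ is affine in $\mu$, we get $\nabla W_T^*=f_{\mu_T}$ there. This proves the first inclusion. The second follows from the same argument with a nature root, exchanging $W$ with $W^*$ and $f$ with $g$.

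By (7), $f_{\mu'}\circ g_\mu$ maps $O$ into itself for all $\mu,\mu'\in C$. This map adds $\mu_i'-\mu_i$ to coordinate $i\le k$ and multiplies coordinate $i>k$ by $\mu'_i/\mu_i$. After taking logarithms of the last $d-k$ coordinates, these maps include all sufficiently small translations. As $O$ is nonempty, $O=D$, and then $O^*=D^*$.

Thus (3) holds on $D$. On $D^*$ we have

$$\ell_y^*(\xi)=\text{const}+\sum_{i\le k}\big(u_{y,i}\xi_i+\tfrac12\xi_i^2\big)-\sum_{i>k}u_{y,i}\ln(1-\xi_i).$$

If $m_i<0$ for some $i>k$, letting $\xi_i\to-\infty$ in $\ell_y(m)\ge\xi\cdot m-\ell_y^*(\xi)$ gives $\ell_y(m)=+\infty$. Finally, (F4) gives (3) on the boundary of $D$. ∎

### A.3 Proof of Corollary 1

Let $\bar\ell_y$ be the convex envelope of $\ell_y$. For a proper lower semicontinuous function with bounded domain, the envelope is lower semicontinuous, and each finite value is attained as $\bar\ell_y(m)=\sum_jq_j\ell_y(m^j)$ for a finite convex combination $m=\sum_jq_jm^j$ (Rockafellar and Wets, 1998, Corollary 3.47). In particular, $\bar\ell_y$ has the same unique minimizer as $\ell_y$. So $\bar\ell$ is a loss with bounded domains. By Theorem 1, some tree has an $\bar\ell$-optimal fit that violates neutrality.

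Replace each leaf by an agent node with probabilities $q_j$, whose children all carry the original outcome and receive the values $m^j$. The $\ell$-cost of this fit equals the optimal $\bar\ell$-cost of the original tree. By Jensen's inequality, no fit of the enlarged tree costs less. The fit is therefore $\ell$-optimal, and it still violates neutrality. ∎

### A.4 Proof of Theorem 2

**The bounds.** We work in $\mathbb R^K$. Proposition 1 provides a multiplier that satisfies, at each leaf,

$$\xi=-e_y/m_y-\nu+\lambda\mathbf 1,\qquad \nu\ge0,\quad \nu_im_i=0\text{ for all }i,\quad\lambda\in\mathbb R .$$

Define the martingale $w_h=(1+\xi_h\cdot m_h)\mathbf 1-\xi_h$. It satisfies $w_{\rm root}=\mathbf 1$ and $m_h\cdot w_h=1$. At a leaf, $w=e_y/m_y+\nu\ge0$, so $w_h\ge0$ at every node. Hence $c_h:=\min_iw_{h,i}$ lies in $[0,1]$. Since the minimum is concave, $\delta_h:=c_h-\mathbb E[c_{h'}|h]\ge0$.

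Put $Z_h=\sum_iG(i)\,m_{h,i}(w_{h,i}-c_h)$. We claim that

$$\mathbb E[Z_{h'}|h]-Z_h=\delta_hx_h.$$

At a nature node this holds because $m$ is constant and $w$ is a martingale. At an agent node, $w$ changes by a mean-zero multiple of $\mathbf 1$. Thus $w-c\mathbf 1$ is constant and $\delta_h=0$, and both sides vanish.

We have $Z_{\rm root}=0$ and $Z_{\rm leaf}=G(y)-c_{\rm leaf}x_{\rm leaf}$. Pad the tree with one-child nature nodes so that all leaves have depth $N$. Index the random path by $t$, and let $M_t=\max_{s\le t}x_s$. Then

$$\begin{aligned}V&=\mathbb E\Big[\sum_{t<N}\delta_tx_t+c_Nx_N\Big]\le\mathbb E\Big[\sum_{t<N}(c_t-c_{t+1})M_t+c_NM_N\Big]\\&=\mathbb E\Big[M_0+\sum_{t<N}c_{t+1}(M_{t+1}-M_t)\Big]\le\mathbb E[M_N].\end{aligned}$$

The martingale $x_t$ takes values in $[0,1]$ and moves only at agent nodes. Sampling it at the root and after each agent node, stopped at the leaf, gives an $n$-step martingale with the same maximum. For such a martingale, $\mathbb E[M_N]\le U_n(x_0)$ (Hill and Kertz, 1983).

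For completeness, we verify this inequality. Let $\Psi_0(x,M)=M$ and $\Psi_j(x,M)=M+jx(1-M^{1/j})$. For $x',M\in[0,1]$,

$$\Psi_{j-1}\big(x',\max(M,x')\big)\le\Psi_j(x',M).$$

This is immediate for $j=1$. For $j\ge2$ and $x'\le M$, it holds because $j(1-M^{1/j})$ is nondecreasing in $j$. For $x'>M$, it is Young's inequality $jx'M^{1/j}\le M+(j-1)(x')^{j/(j-1)}$. The right side is affine in $x'$, so taking conditional expectations $n$ times gives $\mathbb E[M_N]\le\Psi_n(x_0,x_0)=U_n(x_0)$.

The lower bound on $V$ follows by replacing $G$ with $1-G$.

**Sharpness.** Let $\rho=x^{1/n}$ and $J=\lfloor\sqrt K\rfloor$, with $K$ large. Call the top $J$ bins *good* and the bottom $J$ bins *bad*.

In round $t=0,\dots,n-1$, nature offers a bin $i$ drawn from a distribution $q^t$. With probability $1-\rho$ the agent accepts, and the outcome is $i$. Otherwise the next round begins. If all $n$ offers are declined, nature draws the outcome from $q^n$. The distribution $q^t$ gives

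- mass zero to the $t$ bins already offered,
- mass $\rho^{n-t}/J$ to every other good bin,
- equal shares of the remaining mass to the other bad bins.

For large $K$, we have $\rho q^{t+1}\le q^t$ along every history. This is clear for offered bins and for good bins. For any other bad bin $j$, we have $Jq^t_j\to1-\rho^{n-t}$ uniformly over histories, and $\rho(1-\rho^{n-t-1})<1-\rho^{n-t}$.

We show by backward induction that, at the start of round $t$, the function $W$ is uniquely minimized at $q^t$. For $t=n$, this is Gibbs' inequality. For $t<n$, a fit with current value $m$ assigns mass at most $m_i/(1-\rho)$ to bin $i$ after that offer is accepted. The cost after declining is at least the minimum of that subtree. Therefore

$$W(m)\ \ge\ -(1-\rho)\sum_iq^t_i\ln m_i+\text{const}.$$

Equality holds at $m=q^t$: assign $q^{t+1}$ to declining and $(q^t-\rho q^{t+1})/(1-\rho)$ to accepting. The latter is a probability vector, and its $i$th entry is $q_i^t/(1-\rho)$ because $q_i^{t+1}=0$. The right side is uniquely minimized at $q^t$, which completes the induction.

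Every optimal fit thus has $m_{\rm root}=q^0$. As $K\to\infty$, the returns of good bins tend to $1$ and those of bad bins to $0$, while the good mass of $q^t$ tends to $\rho^{n-t}$. Hence $x_{\rm root}\to x$ and

$$V\ \to\ \sum_{t<n}\rho^t(1-\rho)\rho^{n-t}+\rho^n=U_n(x).$$

Reversing the order of the bins gives the other bound. ∎

### A.5 Proof of Corollary 2

The subtrees below the root are optimized independently. Let $x_a\ge x_b$ be their predicted returns. The function $U_n$ is increasing and concave, since $U_n'(x)=(n+1)(1-x^{1/n})$. By Theorem 2, the gap is at most

$$U_n(x_b)+U_n(1-x_a)-1\le U_n(x_a)+U_n(1-x_a)-1\le 2U_n(\tfrac12)-1=n(1-2^{-1/n}).$$

For sharpness, let $b$ lead to the tree of A.4 with $x=\frac12-\varepsilon$, and let $a$ lead to its mirror image. For large $K$, every optimal fit strictly prefers $a$, and the gap tends to $2U_n(\frac12-\varepsilon)-1$. Now let $\varepsilon\to0$. ∎

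### A.6 Proof of Theorem 3

**(a)** Let $\eta=1-1/\sqrt2$, so that $\eta^2=\frac32-\sqrt2$.

If $u_0\ge\eta$ or $u_1\le1-\eta$, a single leaf gives error at least $\eta$. If $\ell_1$ is infinite on all of $[0,1-\eta)$, or $\ell_0$ on all of $(\eta,1]$, a fair coin tossed by nature gives error at least $\frac12-\eta>\eta^2$.

Otherwise, $1-\eta$ is interior to the domain of $\ell_1$, and $\eta$ is interior to that of $\ell_0$. There are then $a,b>0$ with $-a\in\partial\ell_1(1-\eta)$ and $b\in\partial\ell_0(\eta)$. By the symmetry $(y,m)\mapsto(1-y,1-m)$, we may assume that $a\le b$.

Let $\theta\in(\frac12,1)$ and $p=\eta/(1-\eta)$. With probability $1-\theta$, nature ends the episode with return $1$. Otherwise it moves to an agent node $h$, which yields return $0$ with probability $p$ and return $1$ with probability $1-p$. Thus $V=1-\theta p$.

Let $\beta\in[0,1]$ minimize $\ell_1(m)-bm$, so that $b\in\partial\ell_1(\beta)$. By (5), $b$ is a subgradient of $W_h$ at the point $p\eta+(1-p)\beta$, which is at most $1-\eta$. For any $m>1-\eta$ with $W_T(m)<\infty$, convexity shows that $W_T(1-\eta)$ is finite and that

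$$W_T(m)-W_T(1-\eta)\ \ge\ \big(\theta b-(1-\theta)a\big)\big(m-(1-\eta)\big)>0 .$$

Every optimal fit therefore has $\hat V\le1-\eta$, and $V-\hat V\ge\eta-\theta p$. As $\theta\downarrow\frac12$, this tends to $\eta-\eta/\sqrt2=\eta^2$.

**(b)** By Proposition 1, there is a multiplier with $\xi=m-y+\nu$ at the leaves, where $\nu\le0$ unless $m=1+R$. Taking expectations gives $V-\hat V=\mathbb E[\nu]$.

Put $r=1+R-m\ge0$, $v=\xi-R$ and $s=r+v$. At a leaf, $s=1-y+\nu$. Define

$$\Phi(r,v)=\begin{cases}s\,e^{-4r},&s\le\frac12,\\(1-s)\,e^{4v-2},&s\ge\frac12,\ v\le\frac12,\\v-r(4v-1),&v\ge\frac12 .\end{cases}$$

On $s=\frac12$, the first two pieces both have value $\frac12e^{-4r}$ and gradient $e^{-4r}(-1,1)$. On $v=\frac12$, the last two both have value $\frac12-r$ and gradient $(-1,1-4r)$.

The only nonzero unmixed second derivatives are $\partial_r^2\Phi=(16s-8)e^{-4r}\le0$ on the first piece and $\partial_v^2\Phi=(8-16s)e^{4v-2}\le0$ on the second. So $\Phi$ is concave in each variable separately. Only one of the martingales $r_h,v_h$ moves at each node, and hence $\Phi(r_h,v_h)$ is a supermartingale.

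We next check that $\Phi\ge\nu$ at every leaf.

- If $r=0$, then $\Phi=s\ge\nu$.
- If $r>0$ and $s<0$, then $\Phi=se^{-4r}\ge s\ge\nu$.
- If $r>0$ and $s\ge0$, then $\nu\le0$ and $s\le1$. The first two pieces are nonnegative. On the third, $r\le1-v$ gives $\Phi\ge(2v-1)^2\ge0$.

At the root, $v=-R$ and $r=s+R$. Therefore

$$V-\hat V\le\Phi(r_{\rm root},-R)\le e^{-4R}\max\Big(\sup_s se^{-4s},\ \tfrac12e^{-2}\Big)=\frac{e^{-4R}}{4e}.$$

The symmetry $(y,m)\mapsto(1-y,1-m)$ gives the same bound on $\hat V-V$. ∎
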